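# Discrete versus Continuous Queries in Black-Box Prompt Learning: A Cubic Simulation and an Exact Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Black-box prompt learning adapts a language model through forward passes alone. Collaborative methods query both discrete (hard) and continuous (soft) prompts, but many services accept only tokens. We determine what this restriction costs when the unknown model has a Gaussian prior. First, for **every** such prior, an algorithm that selects a hard prompt after $q$ scalar soft queries can be simulated in distribution with polynomially many token-only queries. The bound is independent of the prompt length, the vocabulary and the embedding dimension. If the algorithm moves the model's output by $\Delta$ standard deviations, $O(q^3/\Delta^2)$ queries give any fixed relative accuracy. Second, this is optimal up to a factor $\log^2q$, so the largest speedup from continuous queries is cubic. Third, for priors built from independent interactions of small influence, there is asymptotically no speedup. No method gains more than $\sqrt q$ standard deviations, and a token-only policy gradient method gains $(1-o(1))\sqrt q$.

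## 1 INTRODUCTION

A model behind an inference API can be adapted only through its input. One family of methods searches over prompt embeddings (Sun et al., 2022), and another searches over tokens (Diao et al., 2023).

Zhang et al. (2025) combine the two. Their method, ZO-PoG, queries prompts $\mathbf A\mathbf z+\mathbf e(T)$. It updates the distribution of the tokens $T$ by policy gradient and the vector $\mathbf z$ by zeroth-order descent. For services that reject embeddings, their Appendix D rounds every query to tokens. Their analysis bounds a gradient norm, so it does not compare what the two kinds of access can achieve.

The difference could be large. A soft query can isolate a feature of the model that no small set of hard prompts reveals, and each answer can lead to a new feature. This raises the question behind collaborative prompt learning: **how many token-only queries is a continuous query worth?**

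Without a model of the black box, the answer is exponential. One hidden prompt may be good, while the output at one soft prompt spells out its name. We therefore use Gaussian priors, the standard model of Bayesian optimization. They include the infinite-width limits of random attention networks (Hron et al., 2020).

Our contributions are as follows:

- **A simulation for every Gaussian prior (Theorem 1).** Token-only queries reproduce the selected prompt and its logits with polynomial overhead. No smoothness, low intrinsic dimension or spectral decay is assumed.
- **A matching lower bound (Theorem 2).** The cost $q^3/\Delta^2$ is necessary up to $\log^2q$, for all $\Delta$ between the orders $\sqrt{\log q}$ and $\sqrt q$.
- **An exact law (Theorem 3).** For independent interactions of small influence, hard prompts match soft prompts query for query, including the leading constant. This holds even if the competitor may return a soft prompt.

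## 2 RELATED WORK

**Gaussian Models of Black-Box Optimization.** Gaussian processes guide prompt search in Chen et al. (2024) and Suwandi & Yin (2026). Regret bounds compare an algorithm with the global optimum, through dimension or information gain (Grünewälder et al., 2010; Srinivas et al., 2010). We compare two kinds of query, also when the optimum is far out of reach. Russo & Van Roy (2018) show that informative side queries can give exponential savings under non-Gaussian priors. Benning & Döring (2024) describe gradient methods on high-dimensional Gaussian fields.

**Function Values versus Linear Measurements.** The closest analogues of Theorem 1 concern $L^2$ approximation. There, point evaluations achieve the rates of arbitrary linear measurements under spectral decay conditions (Wasilkowski & Woźniakowski, 2007; Dolbeault et al., 2023). Those problems are linear, and the useful measurements are fixed in advance. In optimization, each useful measurement depends on the earlier answers. We know of no previous simulation theorem in this setting.

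**Techniques.** Our log-determinant penalty is the information cost of Gaussian sequential rate-distortion theory (Tanaka et al., 2017). Lemma 2 combines Maurey's sparsification (Pisier, 1981) with the dimension count of Beck & Fiala (1981). Algorithm 2 uses natural gradients (Ollivier et al., 2017) and standardized rewards (Shao et al., 2024). The idea of building a solution from nearly orthogonal increments comes from spin glass optimization (Subag, 2021; Montanari, 2019), where the coefficients are fully visible.

## 3 METHODOLOGY

Section 3.1 defines the two query models. Section 3.2 describes the general simulation, and Section 3.3 the policy gradient method.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\mathbf 1_t$ for the $t$-th coordinate vector. The letters $c,C$ denote positive absolute constants.

### 3.1 PROBLEM FORMULATION

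A hard prompt is a sequence $T\in\mathcal V^n$ over a finite vocabulary, identified with its embedding. On a hard or soft prompt $x$, the model returns
$$F(x)=F_0(x)+\Phi(x)^\top W\in\mathbb R^k,\qquad W\sim\mathcal N(0,I_p).\tag{1}$$
The mean $F_0$ and the features $\Phi(x)\in\mathbb R^{p\times k}$ are known, and $W$ is not. Every Gaussian prior on a finite set of inputs has this form. None of our bounds depends on $p$. The vector $F(x)$ may hold the logits on a training set. When $k=1$ and $F_0=0$, we write $f$ and regard it as a reward.

A **token-only algorithm** adaptively observes $F(T)$ at hard prompts.

A **soft algorithm** adaptively observes $q$ numbers $\langle u_t,W\rangle$, for arbitrary $u_t\in\mathbb R^p$. One measurement can be a logit at any soft prompt, a directional derivative of a logit, or its exact mean under a token distribution. A full evaluation of $F$ costs $k$ measurements. In particular, ZO-PoG is a soft algorithm.

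After adding unused coordinates to $W$ and applying Gram–Schmidt, we may take the columns of $U=[u_1,\dots,u_q]$ to be orthonormal. The answers $\xi=U^\top W$ are then independent standard normals (Lemma 1). Let $\mathcal F_t$ be generated by the algorithm's random seed $\omega$ and $\xi_1,\dots,\xi_t$.

### 3.2 SIMULATING SOFT QUERIES WITH HARD PROMPTS

Estimating $\langle u_t,W\rangle$ from hard prompts may be impossible. Instead, we give the soft algorithm different answers with the same law.

A **design** is a random $p\times q$ matrix $D=[d_1,\dots,d_q]$ such that $d_t$ is $\mathcal F_{t-1}$-measurable and $D^\top D\preceq I$. It is **$s$-sparse** if each $d_t$ lies in the span of the columns of $\Phi(T)$ for at most $s$ hard prompts $T$. These prompts may depend on the past.

---
**Algorithm 1** Token-Only Simulation

**Input:** a soft algorithm with output $\hat T(\omega,\xi)$, and a sparse design $D$.

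1. Draw the seed $\omega$ and a private vector $G\sim\mathcal N(0,I_q)$.
2. For $t=1,\dots,q$:
   - Compute $d_t$ from $(\omega,\xi_{<t})$. Query its hard prompts to obtain $\langle d_t,W\rangle$.
   - Choose $n_t\in\mathbb R^q$ so that $(d_1,n_1),\dots,(d_t,n_t)$ are orthonormal.
   - Set $\xi_t=\langle d_t,W\rangle+\langle n_t,G\rangle$.

**Return:** $\hat T(\omega,\xi)$.

---

The vectors $n_t$ come from the Cholesky factorization of $I-D^\top D\succeq0$. Its first $t$ steps use only $d_1,\dots,d_t$.

### 3.3 BLOCKWISE STANDARDIZED POLICY GRADIENT

The second algorithm fills a blank prompt one block at a time. Its update is a normalized, natural-gradient form of the mean-baseline estimator in ZO-PoG. Its step size *increases* as the budget runs out.

---
**Algorithm 2** Blockwise Standardized Policy Gradient

**Input:** an integer $\ell\ge4$, a token distribution $\pi$, a partition $B_1,\dots,B_K$ of the positions, and round counts $R_j$, each either $0$ or at least $\ell^5$.

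Start with every position blank. For $j=1,\dots,K$, with $R=R_j$:

1. For each $i\in B_j$, fill $\ell$ slots with independent tokens from $\pi$. Let $p_i$ be uniform on the slots.
2. For $t=0,\dots,R-1$:
   - Let $\tilde p_i$ be $p_i$ conditioned on the slots of probability at least $\tau=\ell^{3/2}/\sqrt R$.
   - For $b=1,\dots,\ell^2$, draw slots $c_{ib}\sim\tilde p_i$ independently. Put their tokens in $B_j$ and query the reward $y_b$.
   - Subtract the mean from $y$ and scale it to a unit vector $\alpha$. Take $\alpha=0$ if $y$ is constant.
   - Update $p_i\leftarrow p_i+\gamma_t\sum_b\alpha_b\mathbf 1_{c_{ib}}$, where $\gamma_t=(R+R/\ell-t)^{-1/2}$.
3. Fix the tokens of $B_j$ by sampling from the $p_i$.

**Return:** the completed prompt.

---

Since $\tau\le1/\ell$, each $\tilde p_i$ is defined. Since $\sum_b\alpha_b=0$ and $\gamma_t\|\alpha\|_1\le\gamma_t\ell\le\tau$, each $p_i$ remains a distribution.

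## 4 QUERY COMPLEXITY ANALYSIS

The first assumption only fixes the scale.

**Assumption 1** (Normalization). *The model is (1), and $\|\Phi(T)\|_F\le1$ for every hard prompt $T$.*

Fix a soft algorithm with $q\ge1$ measurements that returns a hard prompt $\hat T$. Write $\hat\Phi=\Phi(\hat T)$, and define its displacement and a seminorm by
$$\Delta=1+\mathbb E\|F(\hat T)-F_0(\hat T)\|,\qquad [\![D]\!]=\mathbb E\|\hat\Phi^\top D\xi\|+\mathbb E\|\hat\Phi^\top D\|_F.$$

**Proposition 1.** *Under Assumption 1, for every $0<\eta\le\Delta$ there is an $s$-sparse design $D$ with*
$$[\![D-U]\!]\le\eta,\qquad s\le Cq^2\Delta\,\eta^{-3}\log^2(3\Delta/\eta).$$

**Theorem 1** (Simulation). *Under Assumption 1, for every $0<\eta\le\Delta$ there is a token-only algorithm that makes at most*
$$C\,\frac{q^3\Delta}{\eta^3}\log^2\frac{3\Delta}{\eta}$$
*queries in $q$ rounds and has the following properties. Its output $T'$ has the same law as $\hat T$. For every loss $\mathcal L(T,y)$ that is 1-Lipschitz in $y$,*
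$$\big|\mathbb E\mathcal L(T',F(T'))-\mathbb E\mathcal L(\hat T,F(\hat T))\big|\le\eta+\sqrt{2\eta}.$$

**Remark 1.** Taking $\eta=\epsilon\Delta$ gives error at most $(\epsilon+\sqrt{2\epsilon})\Delta$ with $O_\epsilon(q^3/\Delta^2)$ queries. Since $\Delta\le1+\sqrt{q+1}$, any fixed absolute accuracy costs $\tilde O(q^{7/2})$. The loss need not be convex, and cross-entropy is covered after rescaling. The theorem bounds queries only: computing the design may be expensive.

**Theorem 2** (Lower bound). *Let $q$ be sufficiently large and $7\sqrt{\log q}\le v\le\sqrt q/4$. There is a reward $f$ satisfying Assumption 1 such that:*

1. *$q$ soft-prompt queries find a hard prompt of expected reward $v$, with $v+1\le\Delta\le v+2$.*
2. *Every token-only algorithm with at most $cq^3/(v^2\log^2q)$ queries has expected reward at most $v/2$.*

**Remark 2.** Theorem 1 with $\eta=v/8$ exceeds $v/2$ on this instance using $O(q^3/v^2)$ queries. Up to logarithms, the worst-case cost is therefore cubic for small gains and quadratic for the largest gains.

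The instance of Theorem 2 has interactions as long as the prompt. We next consider short interactions.

**Assumption 2** (Independent interactions). *A blank token has embedding $0$. All other tokens have unit embeddings in $\mathbb R^m$, with mean zero under some distribution $\pi$ on those tokens. The reward is*
$$f(x)=\sum_{S=(i_1,\dots,i_r)}\sigma_S\,\langle W_S,\,x_{i_1}\otimes\cdots\otimes x_{i_r}\rangle,\qquad\sum_S\sigma_S^2=1.$$
*The sum is over finitely many nonempty tuples of positions, and the $W_S$ are independent standard Gaussian tensors.*

Define the mean order, the largest influence and the repeated mass by
$$\bar r=\sum_S|S|\sigma_S^2,\qquad\lambda=\max_i\sum_{S\ni i}|S|\sigma_S^2,\qquad\beta=\sum_{S\text{ repeats a position}}\sigma_S^2.$$

**Theorem 3** (Exact law). *Under Assumption 2:*

1. *Every soft algorithm with $q$ measurements that returns a soft prompt $\hat x$ with $\max_i\|\hat x_i\|\le1$ has $\mathbb Ef(\hat x)\le\sqrt q$.*
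2. *For every integer $\ell\ge4$, there are blocks and round counts for which Algorithm 2 makes at most $q$ queries and returns $T'$ with*
$$\mathbb Ef(T')\ge\sqrt q\left(1-C\left[\frac1\ell+\sqrt\beta+(\ell q\lambda)^{1/4}+\Big(\frac{\ell^{10}\bar r}{q}\Big)^{1/4}\right]\right).$$

*Hence, if $q\lambda\to0$, $\bar r/q\to0$ and $\beta\to0$, the optimal rewards for hard and for soft prompts are both $(1-o(1))\sqrt q$.*

**Remark 3.** Consider any polynomial covariance $\sum_{r\ge1}c_r(\langle x,x'\rangle/n)^r$ with $c_r\ge0$, $\sum c_r=1$ and $\sum r^2c_r=O(1)$. It has $\bar r=O(1)$ and $\lambda,\beta=O(1/n)$. The law then holds throughout $1\ll q\ll n$, uniformly in the vocabulary and in $m$. Some upper limit on $q$ is necessary, because the best hard prompt has expected reward at most $\sqrt{2n\log|\mathcal V|}$.

## 5 CONCLUSION

Under any Gaussian prior, continuous queries speed up the search for a hard prompt by at most a cubic amount at fixed relative accuracy, and this exponent is attained. Under independent interactions of small influence, their advantage vanishes, and a policy gradient method is asymptotically optimal among all discrete, continuous and collaborative methods. Both statements are averages over a prior, and we do not claim that a trained language model is Gaussian. The exact law needs a budget smaller than the prompt length, while the simulation holds for every budget.

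# APPENDIX

# A QUERY COMPLEXITY PROOFS

## A.1 AUXILIARY LEMMAS

**Lemma 1** (Gaussian conditioning; standard). *For $q$ adaptive orthonormal measurements, $\xi\sim\mathcal N(0,I_q)$ independently of $\omega$, and*
$$W\mid\mathcal F_q\sim\mathcal N(U\xi,\;I-UU^\top).$$
*If $\Psi$ is an $\mathcal F_q$-measurable matrix with $\|\Psi\|_F\le\rho$, then $\|\mathbb E\Psi^\top W\|\le\rho\sqrt q$ and $\mathbb E\|\Psi^\top W\|^2\le\rho^2(q+1)$.*

*Proof.* Suppose the conditional law has this form after $t$ measurements. The next direction is a known unit vector orthogonal to the earlier ones. Its answer is therefore conditionally standard normal, and conditioning on it preserves the form. The bounds follow from $\mathbb E\|U\xi\|^2=q$. ∎

**Lemma 2** (Sparsification with constraints). *Let $b$ lie in the convex hull of a subset $\mathcal S$ of the unit ball. Let $H$ be a subspace of dimension $r$, and let $N\ge1$ be an integer. Some convex combination $\hat b$ of at most $N+2r+2$ points of $\mathcal S$ satisfies*
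$$\hat b-b\perp H,\qquad\|\hat b-b\|^2\le2/N.$$

*Proof.* Write $b=\sum_iz_i^0\phi_i$ as a finite convex combination, repeating points so that $z_i^0\le1/N$. Minimize
$$\psi(z)=\Big\|\sum_iz_i\phi_i-b\Big\|^2-2\|z\|^2$$
subject to $0\le z_i\le1/N$, $\sum z_i=1$ and $\sum z_i\phi_i-b\perp H$.

At a minimizer, let $J=\{i:0<z_i<1/N\}$. The directions $w\in\mathbb R^J$ that preserve the equations form a subspace of dimension at least $|J|-r-1$. On this subspace, the quadratic form $\|\sum w_i\phi_i\|^2-2\|w\|^2$ is nonnegative. Its trace there is at most $|J|-2(|J|-r-1)$, so $|J|\le2r+2$.

At most $N$ coordinates equal $1/N$, which gives the support bound. The squared error is $\psi(z)+2\|z\|^2\le\psi(z^0)+2/N\le2/N$. ∎

**Lemma 3.** *Let $\xi_t$ be standard normal given the past. Let $a_t$ be vectors determined by the past, with $\|a_t\|^2\le\rho$. Then*
$$\mathbb E\exp\Big(\Big\|\sum_{t\le M}a_t\xi_t\Big\|^2\Big/(4M\rho)\Big)\le\sqrt2.$$

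*Proof.* For $\theta>0$ with $2\theta\rho<1$, a Gaussian integral gives
$$\mathbb Ee^{\theta\|x+a\xi\|^2}\le(1-2\theta\rho)^{-1/2}\exp\big(\theta\|x\|^2/(1-2\theta\rho)\big).$$
Applying this $M$ times backwards gives the bound $(1-2\theta M\rho)^{-1/2}$. Take $\theta=1/(4M\rho)$. ∎

**Lemma 4** (Powers & Størmer, 1970). *For positive semidefinite matrices, $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_F^2$ is at most the nuclear norm of $\Sigma_1-\Sigma_2$.*

## A.2 PROOF OF PROPOSITION 1

We choose a design that imitates $U$ while paying for the information it uses. Optimality forces this design to be built from bounded averages of hard-prompt features, which we then sparsify.

By Lemma 1 and Jensen's inequality, $[\![U]\!]\le\Delta$ and $\Delta^2\le6q$. Set
$$\epsilon=\frac{\eta}{3\Delta},\qquad\mu=\frac{\epsilon\Delta}{q\log(1/\epsilon)},\qquad N=\Big\lceil\frac{8}{\mu^2\epsilon}\Big\rceil\ge q.$$

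**Step 1: a penalized design.** Over all designs, minimize
$$\mathcal J(D)=[\![D-U]\!]-\frac\mu2\,\mathbb E\log\det(I-D^\top D).$$
Designs form a closed, bounded, convex subset of $L^2$. The first term is convex and continuous. The second is convex and nonnegative, and it is lower semicontinuous by Fatou's lemma. Hence a minimizer $D$ exists. Comparison with $(1-\epsilon)U$ gives
$$[\![D-U]\!]\le\mathcal J(D)\le\epsilon\Delta+\frac{\mu q}2\log\frac1\epsilon=\frac32\epsilon\Delta.\tag{2}$$

In particular, $I-D^\top D\succ0$ almost surely. Write its Cholesky factorization as $LL^\top$, with $L$ lower triangular. Define $B=[b_1,\dots,b_q]$ by $D=BL^\top$. Row $t$ of $L$ and the vector $b_t$ are $\mathcal F_{t-1}$-measurable. Moreover,
$$\|L\|\le1,\qquad L(I+B^\top B)L^\top=I.\tag{3}$$

Let $l_t$ be column $t$ of $L$. Put $\Gamma_t=\mathbb E[\hat\Phi\hat\Phi^\top\mid\mathcal F_{t-1}]$, so that $\operatorname{tr}\Gamma_t\le1$. The sum $\langle l_t,\xi\rangle=\sum_{j\ge t}L_{jt}\xi_j$ has martingale increments, so
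$$\mathbb E[\langle l_t,\xi\rangle^2\mid\mathcal F_{t-1}]=\mathbb E[\|l_t\|^2\mid\mathcal F_{t-1}]\le1.$$
For every bounded $\mathcal F_{t-1}$-measurable vector $h$, conditional Cauchy–Schwarz now gives
$$[\![h\,l_t^\top]\!]\le2\,\mathbb E\sqrt{h^\top\Gamma_th}.\tag{4}$$

**Step 2: the vectors $b_t$ are averages of hard-prompt features.** Let $\mathcal S=\{\Phi(T)y:T\in\mathcal V^n,\ \|y\|\le1\}$. This is a compact subset of the unit ball. We claim that almost surely
$$b_t\in\frac2\mu\operatorname{conv}\mathcal S.\tag{5}$$

We use backward induction on $t$, so we may assume $\|b_j\|\le2/\mu$ for $j>t$. Fix $h_0\in\mathbb R^p$ and an event $\Omega\in\mathcal F_{t-1}$ on which $b_1,\dots,b_t$ are uniformly bounded. Let $h=h_0$ on $\Omega$ and $h=0$ elsewhere. Then $g=B^\top h$ is bounded.

Consider $D_\theta=D-\theta h\,l_t^\top=(B-\theta h\mathbf 1_t^\top)L^\top$. Its $j$-th column is $\mathcal F_{j-1}$-measurable, because $L_{jt}=0$ for $j<t$. By (3),
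$$I-D_\theta^\top D_\theta=L\big[I+\theta(g\mathbf 1_t^\top+\mathbf 1_tg^\top)-\theta^2\|h\|^2\mathbf 1_t\mathbf 1_t^\top\big]L^\top.$$
Thus $D_\theta$ is a design for small $\theta>0$. The log-determinant increases by $2\theta\langle b_t,h\rangle+O(\theta^2)$, with a uniform remainder. Minimality and (4) imply
$$\mu\,\mathbb E\langle b_t,h\rangle\le[\![h\,l_t^\top]\!]\le2\,\mathbb P(\Omega)\max_T\|\Phi(T)^\top h_0\|.$$
Let $\Omega$ vary, and let $h_0$ range over a countable dense set. Almost surely, $\mu\langle b_t,h_0\rangle\le2\max_{\phi\in\mathcal S}\langle\phi,h_0\rangle$ for all $h_0$. Convex separation proves (5).

**Step 3: sparsification.** For $t=1,\dots,q$, we construct $\hat b_t=b_t+\delta_t$. Let $H_t$ be spanned by $\delta_1,\dots,\delta_{t-1}$ and the leading $\min(N,p)$ eigenvectors of $\Gamma_t$. Applying Lemma 2 to $\mu b_t/2$ gives
$$\delta_t\perp H_t,\qquad\|\delta_t\|^2\le\frac8{\mu^2N}\le\epsilon,$$
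with $\hat b_t$ spanned by the features of at most $3N+2q\le5N$ hard prompts. The choice can be made $\mathcal F_{t-1}$-measurable: take the first admissible set of prompts in a fixed order, and then the error of least norm.

Let $\hat D=[\hat b_1,\dots,\hat b_q]L^\top$. Since $\operatorname{tr}\Gamma_t\le1$ and $\delta_t\perp H_t$, we have $\delta_t^\top\Gamma_t\delta_t\le\epsilon/N$. By (4),
$$[\![\hat D-D]\!]\le\sum_t[\![\delta_tl_t^\top]\!]\le2q\sqrt{\epsilon/N}\le q\mu\epsilon\le\epsilon\Delta.\tag{6}$$

For $x\in\mathbb R^q$, put $w=L^\top x$. Then $\|w\|^2+\|Bw\|^2=\|x\|^2$ by (3). The $\delta_t$ are mutually orthogonal, so
$$\|\hat Dx\|\le\|Bw\|+\sqrt\epsilon\,\|w\|\le\sqrt{1+\epsilon}\,\|x\|.$$
Hence $D'=\hat D/\sqrt{1+\epsilon}$ is a design. By (2) and (6),
$$[\![D'-U]\!]\le[\![\hat D-U]\!]+\frac\epsilon2[\![U]\!]\le3\epsilon\Delta=\eta.$$

**Step 4: counting prompts.** Column $t$ of $D'$ is a combination of $\hat b_1,\dots,\hat b_t$. It therefore needs at most $5N$ prompts beyond those used by earlier columns. Algorithm 1 retains earlier answers, so this count of new prompts is the sense in which we use sparsity: $d_t$ lies in the span of the features of $s$ prompts together with those already queried. Finally, $5N\le Cq^2\Delta\eta^{-3}\log^2(3\Delta/\eta)$. ∎

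## A.3 PROOF OF THEOREM 1

Run Algorithm 1 with the design $D$ of Proposition 1. It makes at most $5N$ new queries in each of $q$ rounds.

Apply Lemma 1 to the Gaussian vector $(W,G)$ and the orthonormal measurements $(d_t,n_t)$. The pair $(\omega,\xi)$ has the same law as in the soft algorithm, and hence so does the returned prompt. Given $(\omega,\xi)$, the law of $W$ in the simulation is $\mathcal N(D\xi,I-DD^\top)$.

Couple the two runs so that they share $(\omega,\xi)$. Put $X=\hat\Phi^\top U$ and $Y=\hat\Phi^\top D$. After subtracting $F_0(\hat T)$, the two outputs have conditional laws
$$\mathcal N(X\xi,\ \hat\Phi^\top\hat\Phi-XX^\top)\qquad\text{and}\qquad\mathcal N(Y\xi,\ \hat\Phi^\top\hat\Phi-YY^\top).$$
Since $\|X\|_F,\|Y\|_F\le1$, the covariances differ by at most $2\|X-Y\|_F$ in nuclear norm. Generate both outputs by applying the square roots of their covariances to one standard normal vector. By Lemma 4, their expected distance is at most
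$$\mathbb E\|(X-Y)\xi\|+\mathbb E\sqrt{2\|X-Y\|_F}\le\eta+\sqrt{2\eta}.$$
The Lipschitz condition completes the proof. ∎

## A.4 PROOF OF THEOREM 2

**The instance.** Identify the hard prompts $\{0,1\}^q$ with the root-to-leaf paths of a binary tree. Give each edge $e$ and each path $T$ independent standard normals $W_e$ and $Z_T$. Set
$$f(T)=a\sum_{e\in T}W_e+\frac{Z_T}{\sqrt2},\qquad a=\frac{\sqrt{2\pi}\,v}{q}.$$
Since $a^2q\le1/2$, Assumption 1 holds. Assign to each edge its own soft prompt, with value $W_e$.

The soft algorithm descends from the root. At each node it queries the right edge, and follows that edge exactly when its value is positive. The chosen edge values are independent, with mean $1/\sqrt{2\pi}$ and variance at most 1. The reward thus has mean $v$ and variance at most 1, which proves part 1.

**Token-only algorithms.** Fix the seed. At the cost of one extra query, assume that the algorithm queries distinct prompts $T^1,\dots,T^Q$ and returns one of them. Here $Q\le2cq^3/(v^2\log^2q)\le q^3$. Divide the queries into $K=\lceil Q/M\rceil$ epochs of length at most $M$.

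Fix an index $i$ and an interval $J$ of levels. Let $E$ be the set of edges at levels in $J$ that were unvisited before the epoch of query $i$. Put
$$X_{i,J}=\sum_{e\in T^i\cap E}W_e.$$

Condition on the history before this epoch and on all edge values outside $E$. The vector $W_E$ is still standard normal. Each query in the epoch reveals $\langle z,W_E\rangle$ plus fresh noise of variance $1/2$, where $\|z\|^2\le a^2|J|$. If the current posterior covariance is $\Sigma\preceq I$, the posterior mean moves by a standard normal multiple of
$$\frac{\Sigma z}{\sqrt{z^\top\Sigma z+1/2}}.$$
This vector has squared norm at most $2a^2|J|$.

Let $m_{i,J}$ be the posterior mean of $W_E$ at the end of the epoch. Then
$$X_{i,J}\le\sqrt{|J|}\,\|m_{i,J}\|+\zeta_{i,J},$$
where $\zeta_{i,J}$ is conditionally a centered Gaussian of variance at most $|J|$. Define
$$\Lambda=\max_{i,J}\max\Big\{\frac{\|m_{i,J}\|^2}{8Ma^2|J|},\ \frac{\zeta_{i,J}^2}{4|J|}\Big\}.$$
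The maximum has at most $2Qq^2$ terms. By Lemma 3, the exponential of each has mean at most $\sqrt2$. Therefore $\mathbb E\Lambda\le\log(3Qq^2)\le6\log q$. By the definition of $\Lambda$,
$$X_{i,J}\le2\sqrt\Lambda\,\big(a|J|\sqrt{2M}+\sqrt{|J|}\big).\tag{7}$$

Along the returned path, the epoch in which an edge was first visited is nondecreasing with depth. Grouping edges by this epoch splits the path into at most $K$ intervals. The sum over such an interval $J$ equals $X_{i,J}$, where query $i$ is the first to visit its deepest edge.

The variables $Z_{T^i}$ are independent standard normals, so their maximum has mean at most $\sqrt{2\log Q}$. Summing (7) over the intervals, the expected reward is at most
$$\sqrt{3\log q}+2aq\sqrt{6\log q}\,\Big(\sqrt{2a^2M}+\sqrt{K/q}\Big).$$

The first term is at most $v/4$. Choose $M=\lfloor c_1/(a^2\log q)\rfloor$, which is positive for large $q$. If $c$ is small in terms of $c_1$, then $K\le c_1q/\log q$ for large $q$. The second term is then at most $C\sqrt{c_1}\,v$. This is at most $v/4$ for a small absolute constant $c_1$. ∎

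## A.5 PROOF OF THEOREM 3

Every admissible soft prompt has a feature vector of norm at most 1, so part 1 follows from Lemma 1. That lemma also gives $\mathbb Ef(T')\ge-\sqrt q$. In part 2 we may therefore assume that the bracket is at most 1.

**Step 1: blocks and budgets.** Let $K=\lceil\ell^2\bar r\rceil$. Assign each tuple to the last block it meets. Call it *simple* if exactly one of its entries, counted with multiplicity, lies in that block.

Give the positions independent uniform labels in $[0,1]$, and form blocks from $K$ equal subintervals. A tuple of $r$ distinct positions can fail to be simple only if its two largest labels differ by at most $1/K$. Their gap has law $\mathrm{Beta}(1,r)$, so this has probability at most $r/K$. We can thus fix a partition whose non-simple mass $\nu_*=\sum_{S\text{ not simple}}\sigma_S^2$ is at most $\beta+\ell^{-2}$.

Let $w_i\le\lambda$ be the mass of the simple tuples whose entry in their last block is $i$. Put $u_j=\sum_{i\in B_j}w_i$, and let $\nu_j$ be the non-simple mass assigned to block $j$. Take $R_j=\lfloor qu_j/\ell^2\rfloor$ if this is at least $\ell^5$, and $R_j=0$ otherwise. The budgets $s_j=\ell^2R_j$ satisfy
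$$qu_j-\ell^7\le s_j\le qu_j,\qquad\sum_ju_j=1-\nu_*.\tag{8}$$

Fix a stage, drop the index $j$, and condition on the earlier stages and their tensors. The tensors assigned to this stage have so far been multiplied by blanks, so they are still independent standard Gaussians. Up to a constant, the reward in this stage is
$$\sum_{i\in B}a_i(t_i)+\mathcal R(t),\qquad a_i(v)=\sqrt{w_i}\,\langle g_i,\mathbf e(v)\rangle.$$
Here the $g_i$ are independent standard normal vectors, and $\mathcal R$ collects the non-simple terms.

Call the value of this expression at the chosen tokens the *gain* of the stage. The final reward is the sum of the gains. A stage with $R=0$ has expected gain zero, so assume $R\ge\ell^5$.

**Step 2: the variance decreases at the planned rate.** Let $M_i$ be the maximum of $|a_i|$ over the slots, and put $h=(\sum_iM_i^4)^{1/2}$. From $\mathbb EM_i^4\le3\ell w_i^2$ we get
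$$\mathbb Eh^2\le3\ell\lambda u,\qquad\sum_i\mathbb EM_i^2\le\sqrt{3\ell}\,u.$$

In round $t$, put $v_t=\sum_i\operatorname{Var}_{p_i}a_i$ and $\tilde v_t=\sum_i\operatorname{Var}_{\tilde p_i}a_i$. Passing from $p_i$ to $\tilde p_i$ removes mass at most $\ell\tau$, so
$$|v_t-\tilde v_t|\le e_0:=4\ell\tau\sum_iM_i^2.$$
Because $\pi$ is centered, $\mathbb Ev_0=(1-1/\ell)u$. By independence across positions, $\operatorname{Var}v_0\le\mathbb Eh^2$.

Let $P$ subtract the mean from a vector in $\mathbb R^{\ell^2}$. Define
$$Z_{ib}=a_i(c_{ib})-\mathbb E_{\tilde p_i}a_i,\qquad H_b=\sum_i\big(a_i(c_{ib})-\mathbb E_{p_i}a_i\big)^2.$$
Since $\sum_b\alpha_b=0$, the update gives exactly
$$v_{t+1}=v_t+\gamma_t\langle\alpha,H\rangle-\gamma_t^2\|Z\alpha\|^2.$$
Hence $v_{t+1}\ge v_t-\gamma_t^2\tilde v_t-\mathrm{err}_t$, where
$$\mathrm{err}_t=\gamma_t\|PH\|+\gamma_t^2\|Z^\top Z-\tilde v_tI\|_F.$$

Condition on the reward function, the slots and the earlier rounds. The $H_b$ are then i.i.d. with variance at most $4h^2$. Each entry of $Z^\top Z-\tilde v_tI$ is centered, also with variance at most $4h^2$. Since $\gamma_t\ell\le1$, the conditional mean of $\mathrm{err}_t$ is at most $4\gamma_t\ell h$. Note also that $\ell\sum_t\gamma_t\le2\sqrt s$.

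Put $R'=R+R/\ell$, so that $\prod_{t'<t}(1-\gamma_{t'}^2)=1-t/R'$. Unrolling the inequality $v_{t+1}+e_0\ge(1-\gamma_t^2)(v_t+e_0)-\mathrm{err}_t$ yields
$$\tilde v_t\ge(1-t/R')(1-1/\ell)u-\mathcal E,\tag{9}$$
where $\mathcal E=2e_0+|v_0-\mathbb Ev_0|+\sum_t\mathrm{err}_t$. The preceding estimates give
$$\mathbb E\mathcal E\le C\big(\ell^4u/\sqrt s+\sqrt{s\ell\lambda u}\big).\tag{10}$$

**Step 3: the non-simple terms stay small.** For any product distribution on the block, $\operatorname{Var}\mathcal R$ is a positive semidefinite quadratic form in the tensors of this stage. Its trace is at most $\nu$. The Efron–Stein and Cauchy–Schwarz inequalities give
$$\operatorname{Var}\mathcal R\le\sum_i\Big(\sum_{S\ni i}\sigma_S\|W_S\|_F\Big)^2\le\lambda\sum_i\sum_{S\ni i}\frac{\|W_S\|_F^2}{|S|}\le\lambda\sum_S\|W_S\|_F^2.$$
So the operator norm of the form is at most $\lambda$.

The distribution $\tilde p$ is determined by the algorithm's own randomness and at most $s$ measurements of these tensors. By Lemma 1, their posterior covariance is at most $I$, and their posterior mean has expected squared norm at most $s$. Hence $\mathbb E\operatorname{Var}_{\tilde p}\mathcal R\le\nu+s\lambda$. The vector $\mathbf r$ of values of $\mathcal R$ on a batch therefore satisfies
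$$\mathbb E\|P\mathbf r\|\le\ell\sqrt{\nu+s\lambda}.\tag{11}$$
Lemma 1 also shows that $\mathcal R$ has expected value at least $-\sqrt{s\nu}$ at the chosen tokens.

**Step 4: the gain of one stage.** Put $Y_b=\sum_iZ_{ib}$. The quantity $\sum_i\mathbb E_{p_i}a_i$ initially has expectation zero. Since $Py=P(Y+\mathbf r)$, round $t$ increases it by
$$\gamma_t\langle\alpha,Y\rangle\ge\gamma_t\big(\|PY\|-2\|P\mathbf r\|\big).$$

Under the conditioning of Step 2, the $Y_b$ are i.i.d. and centered. They have variance $\tilde v_t$ and fourth moment at most $3\tilde v_t^2+4h\tilde v_t$. Apply $|\sqrt x-\sqrt{x_0}|\le|x-x_0|/\sqrt{x_0}$ with $x=\|Y\|^2$ and $x_0=\ell^2\tilde v_t$, the case $\tilde v_t=0$ being trivial. The conditional mean of $\|Y\|$ is then at least $\ell\sqrt{\tilde v_t}-\sqrt{2\tilde v_t+4h}$. The conditional mean of $\|Y-PY\|^2$ is $\tilde v_t$. Therefore
$$\mathbb E\|PY\|\ge(\ell-3)\,\mathbb E\sqrt{\tilde v_t}-2\,\mathbb E\sqrt h.$$

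The step sizes satisfy $\gamma_t\sqrt{1-t/R'}=1/\sqrt{R'}$ for every $t$. Summing over the rounds and using (9)–(11), the expected gain is at least
$$\Big(1-\frac4\ell\Big)\sqrt{su}-C\Big[\ell^2s^{1/4}u^{1/2}+s^{3/4}(\ell\lambda u)^{1/4}+\sqrt{s(\nu+s\lambda)}\Big].$$
This bound also holds when $s=0$.

**Step 5: summing the stages.** By (8),
$$\sum_j\sqrt{s_ju_j}\ge\sum_j\frac{s_j}{\sqrt q}\ge\sqrt q\,\big(1-\nu_*-K\ell^7/q\big).$$
By (8) and Hölder's inequality, the three error terms sum to at most
$$\sqrt q\,(\ell^8K/q)^{1/4},\qquad\sqrt q\,(\ell q\lambda)^{1/4},\qquad\sqrt q\,\sqrt{\nu_*+q\lambda},$$
respectively. Substituting $K\le2\ell^2\bar r$ and $\nu_*\le\beta+\ell^{-2}$ proves part 2. Letting $\ell\to\infty$ sufficiently slowly gives the final assertion. ∎
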